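# Actuator Scheduling With Exponentially Small Gramian Error Above a Spectral Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study weighted actuator schedules for a controllable linear time-invariant system with $n$ states and $m$ inputs, over a horizon $t\ge n$, with $d\in(1,m]$ active actuators per step on average. Siami, Olshevsky and Jadbabaie approximate the controllability Gramian with relative error of order $\sqrt{n/(dt)}$. We give a deterministic algorithm that keeps their error and operation bounds, and whose error is at most
$$\exp\Big(-\frac{c\,dt}{m\,\omega\,(1+\log(m/d))}\Big)$$
whenever $dt\ge Cmn\omega$. Here $c$ and $C$ are absolute constants, and $\omega$ counts the clusters of sum frequencies of the weakly damped modes. Every system with real spectrum has $\omega\le2$. Neither stability, diagonalizability nor good conditioning is required. In explicit parameter ranges, we prove that both the threshold $mn\omega$ and the exponent are optimal up to constant factors in the worst case.

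## I. Introduction

A large networked system can often be steered almost as efficiently with a few actuator activations as with all of them. The controllability Gramian determines the energy needed to reach each state. A natural design goal is therefore a sparse schedule whose Gramian is within a factor $1\pm\epsilon$ of the fully actuated one.

Siami, Olshevsky and Jadbabaie [1] reach this goal with the barrier method of Batson, Spielman and Srivastava [2]. Their main theorem uses $dt$ activations and $\mathcal O(dm(tn)^2)$ operations, and achieves
$$\epsilon_0=\frac{2}{\sqrt{dt/n}+\sqrt{n/(dt)}}.\tag{1}$$
Later work has treated joint sensor and actuator scheduling [3] and budgets imposed at each step [4], [5]; see the survey [6]. Sparsification can now preserve additional linear constraints [7], and Kadison–Singer partitions can be computed in polynomial time [8], [9]. For sparsification, these general tools still require order $n/\epsilon^2$ terms. They treat the columns $A^kb_j$ of the controllability matrix as unrelated vectors.

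The closest work that uses the dynamics is that of Wu [10] on orbits of positive and normal operators. Under a condition number bound, Wu obtains relative Gramian approximations from a quadrature rule in logarithmic time, with real sampling times. In actuator scheduling the times are integers, and $A$ may be unstable or have large Jordan blocks. With few inputs, the Gramian can also be exponentially ill-conditioned.

Our main contribution is an exponential error bound that is unaffected by these features. It involves a spectral parameter $\omega$, defined in Section III, which is bounded for real spectra and for uniformly damped systems. Write $\ell=1+\log(m/d)$.

- **Upper bound (Theorem 1).** With the hypotheses and operation bound of [1], the error never exceeds (1). If $dt\ge Cmn\omega$, it is also at most $\exp(-c\,dt/(m\omega\ell))$. A smaller threshold suffices when $A$ is diagonalizable with well-conditioned modes.
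- **The threshold is sharp (Theorem 2).** If $2m\omega\le n$ and $t\ge n\omega$, some system forces an error of order $\sqrt{n/(dt)}$ for every budget $dt\le mn\omega/960$.
- **The exponent is sharp (Theorem 3).** If $1<d\le m/40$ and $mn\omega\le dt\le n^2/(5000\,\ell)$, some system forces an error of at least $\exp(-C'dt/(m\omega\ell))$.

For systems with real spectrum, the sufficient budget drops from order $n/\epsilon^2$ to order $m(n+\log n\log(1/\epsilon))$. Below the threshold we do not improve on (1), and Theorem 2 explains why.

**Origin of the techniques.** Combining a truncated singular value decomposition with Carathéodory reduction is a known way to build positive quadrature rules [11], [12]. Singular value decay is a familiar property of structured matrices [13]. Clustered exponential sums have been approximated by polynomials in [14], and the comparison with a Blaschke product in Lemma 4 is a standard device for rational functions [15]. The lower bounds use the classical method of test functions adapted to the quadrature nodes. The new ingredient is Lemma 5, which bounds the numerical rank of the sequence of Gramian terms linearly in $n$, with no condition number.

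## II. Preliminaries and Definitions

### A. Mathematical Notations

We write $[m]=\{1,\dots,m\}$, $\mathrm i=\sqrt{-1}$, and $\mathbf 1$ for the all-ones vector. Logarithms are natural unless a base is shown. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, continued by zeros. Angles lie in $\mathbb R/2\pi\mathbb Z$ with the arc distance. The symbols $c,C,c_1,C_0,C_1,C'$ and all implied constants are positive and absolute.

As in [1], we count real arithmetic operations and charge cubic cost for a symmetric eigendecomposition.

### B. Linear Systems and Controllability

Consider the system
$$x(k+1)=Ax(k)+\sum_{j\in[m]}b_ju_j(k),\tag{2}$$
where $A\in\mathbb R^{n\times n}$ and $B=[b_1,\dots,b_m]\in\mathbb R^{n\times m}$. Its Gramian over the horizon $t$ is
$$\mathcal W=\sum_{k=0}^{t-1}A^kBB^\top(A^k)^\top.$$
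A weighted schedule replaces $b_j$ at time $k$ by $s_j(k)b_j$, where $s_j(k)\ge0$. With $w_{jk}=s_j^2(t-1-k)$, its Gramian is
$$\mathcal W_s=\sum_{k=0}^{t-1}\sum_{j\in[m]}w_{jk}(A^kb_j)(A^kb_j)^\top.$$
An *activation* is a pair $(j,k)$ with $w_{jk}>0$.

**Assumption 1.** The pair $(A,B)$ is controllable, $t\ge n$, $1<d\le m$, and $dt$ is an integer. We set $\ell=1+\log(m/d)$.

**Definition 1** (following [1]). For $0\le\epsilon<1$, a schedule is an *$(\epsilon,d)$-approximation* of (2) if it has at most $dt$ activations and
$$(1-\epsilon)\mathcal W\preceq\mathcal W_s\preceq(1+\epsilon)\mathcal W.\tag{3}$$

The systemic metrics of [1] are the functions $\rho$ of the Gramian that are order-reversing and homogeneous of degree $-1$. For all of them, (3) gives $\rho(\mathcal W)/(1+\epsilon)\le\rho(\mathcal W_s)\le\rho(\mathcal W)/(1-\epsilon)$.

### C. Sparsification and Rounding

**Lemma 1** ([1, Theorem 1]). *Under Assumption 1, an $(\epsilon_0,d)$-approximation, with $\epsilon_0$ as in (1), can be computed deterministically in $\mathcal O(dm(tn)^2)$ operations.*

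**Lemma 2** (Carathéodory). *If $dt\ge n(n+1)/2$, a $(0,d)$-approximation can be computed in $\mathcal O(mtn^4)$ operations.*

*Proof.* Insert the $mt$ rank-one terms one at a time, each with weight one. Whenever the retained terms become linearly dependent, move the weights along a dependence until one of them vanishes. At most $n(n+1)/2$ terms survive. Maintaining a QR factorization of the retained terms costs $\mathcal O(n^4)$ per insertion or deletion. ∎

The next lemma is a bounded-weight form of the reduction used in [11], [12].

**Lemma 3.** *Let $X\in\mathbb R^{t\times p}$, let $0\le D<t$ be an integer, and let $\gamma>1$. In $\mathcal O(t^2p+t^3)$ operations one can find $w\in[0,\gamma]^t$ with at most $D+1+t/\gamma$ nonzero entries such that*
$$\mathbf 1^\top w=t,\qquad\|X^\top(w-\mathbf 1)\|\le t\,\sigma_{D+1}(X).$$

*Proof.* Start from $w=\mathbf 1$, with no coordinate frozen. Let $\mathcal K$ be the space of vectors that vanish on the frozen coordinates and are orthogonal to $\mathbf 1$ and to $D$ leading eigenvectors of $XX^\top$. While $\mathcal K\ne\{0\}$, move $w$ along a nonzero vector of $\mathcal K$ as far as the box $[0,\gamma]^t$ allows, and freeze a coordinate that stops the motion.

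There are at most $t$ steps. Each updates a basis of $\mathcal K$ by one elimination, at cost $\mathcal O(t^2)$. At termination, at most $D+1$ coordinates are unfrozen. Since $\mathbf 1^\top w=t$, at most $t/\gamma$ coordinates equal $\gamma$. Finally, $w-\mathbf 1$ is orthogonal to the $D$ leading eigenvectors, and $\|w-\mathbf 1\|^2=\|w\|^2-t\le t^2$. ∎

## III. Spectral Parameters of the Dynamics

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity. Put $\delta_i=\big|\log|\lambda_i|\big|$ and $\theta_i=\arg\lambda_i$. If $\lambda_i=0$, put $\delta_i=\infty$ and $\theta_i=0$. The set
$$\Theta_h=\{\theta_i:\delta_i\le h\}$$
contains the frequencies of the modes whose amplitude changes by at most a factor $e$ in $1/h$ steps. The Gramian is quadratic in the modes, so it involves sums of two such frequencies.

**Definition 2.** The *frequency number* $\omega$ is the least positive integer such that, for every $h\ge1/t$, the set $\Theta_h+\Theta_h=\{\theta+\theta':\theta,\theta'\in\Theta_h\}$ can be covered by $\omega$ closed arcs of length $h$.

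**Definition 3.** If $A$ is diagonalizable over $\mathbb C$, with spectral projectors $\Pi_\lambda$, the *modal condition number* is
$$\chi=\max_\lambda\|\mathcal W^{-1/2}\Pi_\lambda\mathcal W^{1/2}\|\ge1.$$
Otherwise we set $\chi=\infty$.

| Spectrum of $A$ | Bound on $\omega$ |
|---|---|
| Real | $2$ |
| Every $\theta_i$ is a multiple of $2\pi/q$ | $q$ |
| $\lvert\theta_i\rvert\le\delta_i/\zeta$ for all $i$ | $4/\zeta+1$ |
| $\lvert\theta_i\rvert\le\delta_i/\zeta$ for all but $r$ indices | $(r+1)(4/\zeta+r+1)$ |

*Table I. Bounds that do not depend on the dimension or the horizon.*

**Proposition 1.** *The bounds in Table I hold. If $A$ is normal and $B$ has rank $n$, then $\chi\le\sigma_1(B)/\sigma_n(B)$.*

*Proof.* Multiples of $2\pi/q$ are closed under addition, which gives the first two rows. In the last row, $\Theta_h+\Theta_h$ lies in the union of one arc of length $4h/\zeta$, $r$ arcs of length $2h/\zeta$, and $r(r+1)/2$ points. The third row is the case $r=0$.

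If $A$ is normal, each $\Pi_\lambda$ has norm one and commutes with $\mathcal W_0=\sum_{k<t}A^k(A^k)^\top$. Hence
$$\chi\le\|\mathcal W^{-1/2}\mathcal W_0^{1/2}\|\,\|\mathcal W_0^{-1/2}\mathcal W^{1/2}\|.$$
The claim follows from $\sigma_n^2(B)\mathcal W_0\preceq\mathcal W\preceq\sigma_1^2(B)\mathcal W_0$. ∎

## IV. Low-Rank Structure of the Gramian Terms

Define
$$G_k=\mathcal W^{-1/2}A^kBB^\top(A^k)^\top\mathcal W^{-1/2},\qquad 0\le k<t,$$
so that $\sum_kG_k=I$. From now on, $X\in\mathbb R^{t\times n^2}$ is the matrix whose row $k$ lists the entries of $G_k$. In view of Lemma 3, we need to bound its singular values.

### A. Localization in Frequency

A *unit response* is a sequence $f(k)=y^\top\mathcal W^{-1/2}A^kb_j$ with $y\in\mathbb R^n$ and $\|y\|=1$. It satisfies $\sum_{k<t}f(k)^2\le1$. Put
$$\Delta(k)=\min\{k,\,t-1-k\},\qquad Z_h=\{e^{x+\mathrm i\theta}:|x|\le h,\ \operatorname{dist}(\theta,\Theta_{2h})\le h\}.$$
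We call $f$ *$(h,M)$-localized* if there is a complex measure $\mu$ on $Z_h$, possibly zero, such that for $0\le k<t$,
$$\int|z|^k\,d|\mu|\le M,\qquad\Big|f(k)-\int z^k\,d\mu\Big|\le Me^{-h\Delta(k)}.\tag{4}$$

**Lemma 4.** *Let $f$ be a unit response.*

*(a) Let $L\ge\log t$ and $\beta=4(n+L)/t$, and suppose $\beta\le h\le1$. Define*
$$\eta_i=\max\{\beta,\min\{\delta_i,1\}\},\qquad\nu(h)=\sum_{i=1}^n\min\Big\{\frac h{\eta_i},\frac{\eta_i}h\Big\}.$$
*Then $f$ is $\big(h,\,6n\sqrt t\,e^{C_0\nu(h)}\big)$-localized.*

*(b) If $\chi<\infty$, then $f$ is $(h,n\chi)$-localized for every $h>0$.*

In part (a), each eigenvalue contributes appreciably to $\nu(h)$ at only a bounded number of dyadic scales $h$. This is what will make the final count linear in $n$.

*Proof.* We prove (a) in four steps.

*Step 1: comparison polynomials.* Let $a_i=e^{-\delta_i-\beta+\mathrm i\theta_i}$, so that $|a_i|\le e^{-\beta}$. Define
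$$P(z)=\prod_i\frac{z-\lambda_i}{\max\{1,|\lambda_i|\}},\qquad Q(z)=\prod_ie^{\beta/2}(z-a_i),\qquad Q^*(z)=\prod_ie^{\beta/2}(1-\bar a_iz).$$
On the unit circle, $|Q|=|Q^*|$. For $z=e^{x+\mathrm i\theta}$, let $R(z)=|Q(z)/P(z)|$ if $x\ge0$, and $R(z)=|Q^*(z)/P(z)|$ if $x\le0$. The identity
$$|e^{x+\mathrm i\theta}-e^{x'+\mathrm i\theta'}|^2=2e^{x+x'}\big(\cosh(x-x')-\cos(\theta-\theta')\big)$$
gives $R^2=\prod_iR_i$, where
$$R_i=\frac{\cosh(|x|+\delta_i+\beta)-\cos(\theta-\theta_i)}{\cosh(x-\log|\lambda_i|)-\cos(\theta-\theta_i)}\tag{5}$$
if $\lambda_i\ne0$, and $R_i=e^{\beta+|x|-x}$ if $\lambda_i=0$. Setting $x=0$ shows that $|P|\le|Q|$ on the unit circle.

*Step 2: separating the two ends of the horizon.* Let $F(z)=\sum_{k<t}f(k)z^{-k-1}$. On the unit circle, $F$ has mean square at most $1$, and $|F|\le\sqrt t$. Since
$$\sum_{k<t}A^kz^{-k-1}=(zI-A)^{-1}(I-z^{-t}A^t),$$
there are polynomials $U,V$ of degree less than $n$ with
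$$PF=U-z^{-t}V.\tag{6}$$

Expand $U/Q=\sum_{k\ge0}g_kz^{-k-1}$ for $|z|>e^{-\beta}$. The expansion of $z^{-t}V/Q$ contains only powers $z^{-k-1}$ with $k\ge t$. Thus $g_0,\dots,g_{t-1}$ are also coefficients of $PF/Q$, and Parseval's identity gives $\sum_{k<t}|g_k|^2\le1$.

Let $K=\max_{|z|=1}|U/Q|$. By the maximum principle, $|U|\le K|Q^*|$ on the closed unit disc. On the circle $|z|=e^{-\beta/2}$,
$$\frac{|1-\bar a_iz|}{|z-a_i|}\le1+\frac{1-|a_i|^2}{|z|-|a_i|}\le1+\frac{2(1-e^{-\beta})}{e^{-\beta/2}-e^{-\beta}}=3+2e^{\beta/2}<e^2.$$
Cauchy's estimate gives $|g_k|\le Ke^{2n-\beta(k+1)/2}$. Therefore
$$K\le\sum_{k\ge0}|g_k|\le\sqrt t+\frac{2K}\beta e^{2n-\beta t/2}=\sqrt t+\frac{2K}\beta e^{-2L}\le\sqrt t+\frac K2.$$
So $K\le2\sqrt t$. By (6), $|V/Q|\le3\sqrt t$ on the unit circle, and the maximum principle extends this bound to the exterior. We have shown
$$|U/P|\le3\sqrt t\,R\quad(0<|z|\le1),\qquad|V/P|\le3\sqrt t\,R\quad(|z|\ge1).\tag{7}$$

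*Step 3: bounding $R$.* Suppose $|x|\le h$ and $\operatorname{dist}(\theta,\Theta_{2h})\ge h$. For $\lambda_i\ne0$ we have $\cosh(x-\log|\lambda_i|)\ge\cosh(|x|-\delta_i)$, so (5) yields
$$R_i-1\le\frac{2\sinh(3h/2)\,\sinh(\delta_i+\beta/2)}{\cosh(x-\log|\lambda_i|)-\cos(\theta-\theta_i)}.$$
There are three cases.

- If $\delta_i\le2h$, the denominator is at least $1-\cos h\ge h^2/3$, and the numerator is $\mathcal O(h\eta_i)$. Thus $R_i-1\le\mathcal O(\eta_i/h)$. In this case $\eta_i\le2h$.
- If $2h<\delta_i<\infty$, the denominator is at least $2\sinh^2((\delta_i-h)/2)$. The quotient is $\mathcal O(h/\delta_i)$ for $\delta_i\le2$, and $\mathcal O(h)$ for $\delta_i>2$. Thus $R_i-1\le\mathcal O(h/\eta_i)$. In this case $\eta_i\ge h$.
- If $\lambda_i=0$, then $R_i\le e^{3h}$ and $\eta_i=1$.

In each case $\log R_i\le\mathcal O(\min\{h/\eta_i,\eta_i/h\})$. Hence $R(z)\le e^{C_0\nu(h)}$. At these points, both bounds in (7) are at most $M_0=3\sqrt t\,e^{C_0\nu(h)}$.

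*Step 4: moving the contour.* For $0\le k<t$,
$$f(k)=\frac1{2\pi\mathrm i}\oint_{|z|=1}z^kF(z)\,dz.$$
Leave unchanged the part of the circle where $\operatorname{dist}(\theta,\Theta_{2h})<h$. The remainder is either the whole circle or a union of at most $n$ closed arcs. On it, use (6) to write
$$z^kF=z^kU/P-z^{k-t}V/P.$$
Move the integral of the first term to radius $e^{-h}$ and that of the second to radius $e^h$, adding radial segments at the endpoints of the arcs. The regions crossed contain no zero of $P$, and Step 3 applies throughout them.

The displaced arcs contribute at most
$$M_0e^{-h(k+1)}+M_0e^{-h(t-1-k)}\le2M_0e^{-h\Delta(k)}.$$
The unchanged arcs and the radial segments lie in $Z_h$. Their contribution has the form $\int z^kd\mu$, with $\mu$ independent of $k$. The radial segments have total length at most $2n(e^h-e^{-h})\le6n$. On them the integrands have modulus at most $M_0$, because $|z|^k\le1$ inside the circle and $|z|^{k-t}\le1$ outside. Therefore
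$$\int|z|^kd|\mu|\le\sqrt t+\frac{6nM_0}{2\pi}\le2nM_0.$$
This proves (a).

For (b), write $f(k)=\sum_\lambda\alpha_\lambda\lambda^k$, where $\alpha_\lambda\lambda^k=y^\top\mathcal W^{-1/2}\Pi_\lambda A^kb_j$. Since $\|\mathcal W^{-1/2}A^kb_j\|\le1$, each term has modulus at most $\chi$ for $0\le k<t$. A term with $\big|\log|\lambda|\big|>h$ is then at most $\chi e^{-h\Delta(k)}$, by comparison with its value at $k=0$ or $k=t-1$. Let $\mu$ place mass $\alpha_\lambda$ at each remaining eigenvalue. ∎

### B. Decay of the Singular Values

**Lemma 5.** *Let $t\ge2$. Suppose that either (a) $n_0=n$ and $L\ge\log t$, or (b) $n_0=0$ and $L\ge\log(t\chi)$. Then every integer*
$$D\ge C_1\,\omega\Big(n_0+L\log\Big(2+\frac t{\omega L}\Big)\Big)\tag{8}$$
*satisfies $\sigma_{D+1}(X)\le4mn\sqrt t\,e^{-L}$.*

*Proof.* Let $T_0=\lceil(4C_0+12)\,\omega(n_0+L)\rceil$. We take $C_1$ large enough that (8) implies $D\ge2T_0$. If $t\le2T_0$, then $\sigma_{D+1}(X)=0$. Otherwise, let $\mathcal T$ consist of those numbers $T_0,2T_0,4T_0,\dots$ that are at most $t/2$. Then
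$$|\mathcal T|\le2\log\big(2+t/(\omega L)\big).$$

*Step 1: choosing a bandwidth at each scale.* We claim that there are numbers $h_T\le1$, for $T\in\mathcal T$, such that $H_T=Th_T$ satisfies
$$H_T\ge12L,\qquad\sum_{T\in\mathcal T}H_T=\mathcal O(n_0+L|\mathcal T|),\tag{9}$$
and every unit response is $(h_T,e^{H_T-L})$-localized.

In case (b), take $h_T=12L/T$. The claim follows from Lemma 4(b), since $n\chi\le e^L$.

In case (a), we have $\beta\le1$ because $t>2T_0$. The function
$$\frac{\nu(h)}h=\sum_i\min\Big\{\frac1{\eta_i},\frac{\eta_i}{h^2}\Big\}$$
is continuous and nonincreasing on $(0,\infty)$, with integral $2n$. For real $T>0$, let $r(T)$ be the length of the interval $\{h>0:2C_0\nu(h)/h>T\}$. Then $r$ is nonincreasing and $\int_0^\infty r(T)\,dT=4C_0n$. Integrating over $(0,T]$, and then over the disjoint intervals $(T/2,T]$, gives
$$Tr(T)\le4C_0n,\qquad\sum_{T\in\mathcal T}Tr(T)\le8C_0n.$$

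Set $h_T=\max\{r(T),\beta,12L/T\}$. The choice of $T_0$ ensures $h_T\le1$. Since $\sum_{T\in\mathcal T}T\le t$,
$$\sum_{T\in\mathcal T}H_T\le8C_0n+4(n+L)+12L|\mathcal T|,$$
which proves (9). Also, $h_T\ge r(T)$ implies $C_0\nu(h_T)\le H_T/2$. The constant in Lemma 4(a) is therefore at most
$$6n\sqrt t\,e^{H_T/2}\le e^{5L+H_T/2}\le e^{H_T-L}.$$
This proves the claim.

*Step 2: approximating products on one block.* For $T\in\mathcal T$, the set $\{k:T\le\Delta(k)<2T\}$ splits into at most two blocks, each of at most $T$ consecutive integers. Fix a block with first element $k_0$, and write $h=h_T$ and $H=H_T$.

Let $f,f'$ be unit responses, with measures $\mu,\mu'$ as in (4). On the block, each response has modulus at most $1$ and differs from its integral by at most $e^{-L}$. So, for $k=k_0+a$ in the block,
$$\Big|f(k)f'(k)-\iint(zz')^{k_0}(zz')^a\,d\mu(z)\,d\mu'(z')\Big|\le3e^{-L}.\tag{10}$$

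Since $2h\ge1/t$, we can cover $\Theta_{2h}+\Theta_{2h}$ by $\omega$ arcs of length $2h$. Let $\Psi$ be the set of their centers. For $z,z'\in Z_h$, we can then write $zz'=e^{\mathrm i\psi+\xi}$ with $\psi\in\Psi$, $|\operatorname{Re}\xi|\le2h$ and $|\operatorname{Im}\xi|\le3h$. In particular, $|\xi a|\le4H$.

Replace $e^{\xi a}$ by the first $p=\lceil13H\rceil$ terms of its Taylor series. The remainder is at most
$$\sum_{i\ge p}\frac{(4H)^i}{i!}\le e^{-p+4eH}\le e^{-2H}.$$
By the first inequality in (4), the double integral in (10) changes by at most $e^{2H-2L}e^{-2H}\le e^{-L}$. Thus, on the block, $ff'$ is uniformly within $4e^{-L}$ of the space
$$\operatorname{span}\{a\mapsto e^{\mathrm i\psi a}a^i:\psi\in\Psi,\ 0\le i<p\}.$$
This space has dimension at most $\omega\lceil13H\rceil$ and does not depend on $f$ or $f'$.

*Step 3: assembling the blocks.* Take the direct sum of these spaces over all blocks, together with all sequences supported on $\{k:\Delta(k)<T_0\}$. The resulting subspace of $\mathbb C^t$ has dimension at most
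$$2T_0+2\omega\sum_{T\in\mathcal T}\lceil13H_T\rceil.$$
By (9), this is at most the right side of (8) for a suitable $C_1$.

Each column of $X$ is a sum of $m$ products of two unit responses. Hence there is a complex matrix of rank at most $D$ whose entries differ from those of $X$ by at most $4me^{-L}$. The difference has Frobenius norm at most $4mn\sqrt t\,e^{-L}$, and this bounds $\sigma_{D+1}(X)$. ∎

## V. A Weighted Sparse Actuator Schedule

### A. Deterministic Construction

The following algorithm does not need to know $\omega$, $\chi$, or the eigenvalues of $A$.

> **Algorithm 1.** *Input:* $A,B,t,d$. *Output:* scalings $s_j(k)$.
>
> 1. If $dt\ge n(n+1)/2$, return the schedule of Lemma 2.
> 2. Compute the schedule of Lemma 1. Set $N=dt/m$. If $N<2$, return this schedule.
> 3. Form $X$ and apply Lemma 3 with $D=\lfloor N/2\rfloor-1$ and $\gamma=2m/d$. Define a second schedule by $s_j(t-1-k)=\sqrt{w_k}$ for all $j\in[m]$ and $0\le k<t$.
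> 4. Of the two schedules, return one with the smaller value of $\|\mathcal W^{-1/2}\mathcal W_s\mathcal W^{-1/2}-I\|$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Under Assumption 1, Algorithm 1 deterministically computes an $(\epsilon,d)$-approximation of (2) in $\mathcal O(dm(tn)^2)$ operations, with $\epsilon\le\epsilon_0$. If*
$$dt\ \ge\ C\,m\,\omega\,\min\{n,\ \ell\log(t\chi)\},\tag{11}$$
*then also*
$$\epsilon\ \le\ \exp\Big(-\frac{c\,dt}{m\,\omega\,\ell}\Big).\tag{12}$$

*Proof.* If $dt\ge n(n+1)/2$, the error is zero and the cost is $\mathcal O(mtn^4)=\mathcal O(dm(tn)^2)$. We may therefore assume that $t<dt<n^2$, and so $t\ge n\ge2$.

The schedule in line 3 is active at no more than $D+1+t/\gamma\le N$ times. It thus has at most $mN=dt$ activations. Lines 3 and 4 cost
$$\mathcal O(mtn^2+t^2n^2+t^3)=\mathcal O\big((m+t)tn^2\big)$$
operations. Together with Lemma 1, this proves the operation bound and $\epsilon\le\epsilon_0$.

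Now assume (11). For $C$ large, $N\ge8$. Hence $D\ge N/4$ and $m\le dt\le t^2$. Fix $c_1\in(0,3e^{-2}]$ with $C_1c_1\log(3/c_1)\le1/8$, and set
$$L=\frac{c_1N}{\omega\ell}.$$
Write $y=m/d=t/N\ge1$, so that $\ell=1+\log y\le y$. Then
$$\log\Big(2+\frac t{\omega L}\Big)=\log\Big(2+\frac{y\ell}{c_1}\Big)\le\log\frac{3y^2}{c_1}\le\ell\log\frac3{c_1}.$$
Consequently,
$$C_1\,\omega L\log\Big(2+\frac t{\omega L}\Big)\le\frac N8.\tag{13}$$

Take $C\ge\max\{8C_1,42/c_1\}$. By (11), one of the following cases holds.

- *$N\ge C\omega n$.* Then $C_1\omega n\le N/8$. Since $y\le t\le n^2$, we have $\ell\log t\le(1+2\log n)\,2\log n\le3n$. Hence $L\ge c_1Cn/\ell\ge14\log t$. We use case (a) of Lemma 5.
- *$N\ge C\omega\ell\log(t\chi)$.* Then $L\ge14\log(t\chi)\ge14\log t$. We use case (b) of Lemma 5.

In both cases, (13) and $D\ge N/4$ give (8). By Lemmas 3 and 5, the schedule in line 3 satisfies
$$\begin{aligned}\|\mathcal W^{-1/2}\mathcal W_s\mathcal W^{-1/2}-I\|&=\Big\|\sum_k(w_k-1)G_k\Big\|\le\|X^\top(w-\mathbf 1)\|\\&\le4mn\,t^{3/2}e^{-L}\le t^7e^{-L}\le e^{-L/2}.\end{aligned}$$
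This is (12) with $c=c_1/2$. ∎

### B. Feasibility Results

Both lower bounds use the following construction. Let $\mathcal F$ be an $n$-dimensional space of real functions on $[m]\times\mathbb Z_+$ that is invariant under the shift $k\mapsto k+1$. Collect a basis into a vector $\phi(j,k)\in\mathbb R^n$. There is a matrix $A$ with $\phi(j,k+1)=A\phi(j,k)$, and its eigenvalues are those of the shift. With $b_j=\phi(j,0)$, we get $\phi(j,k)=A^kb_j$. Linear independence of the basis makes $(A,B)$ controllable.

Let $\langle f,g\rangle=\sum f(j,k)g(j,k)$, summed over $j\in[m]$ and $0\le k<t$. Let $\langle f,g\rangle_s$ be the same sum with weights $w_{jk}$. For this system, (3) implies
$$|\langle f,g\rangle_s-\langle f,g\rangle|\le\epsilon\,\|f\|\,\|g\|\qquad(f,g\in\mathcal F).\tag{14}$$

Given $q\ge1$, a *class* is a set $E=\{j\}\times\{k:k\equiv a\bmod q\}$. There are $mq$ classes, so some class contains at most $dt/(mq)$ activations. We write $1_E$ for its indicator and $|E|$ for the number of its elements with $k<t$.

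The first result shows that no threshold depending only on $m,n,\omega$ can be of smaller order than $mn\omega$ in the stated range.

**Theorem 2.** *Let $m,n,q,t$ be positive integers with $2mq\le n$ and $t\ge nq$. There is a controllable system with $n$ states, $m$ inputs and $\omega=q$ such that every $(\epsilon,d)$-approximation with $dt\le mnq/960$ has*
$$\epsilon\ge\frac1{240}\sqrt{\frac n{dt}}.$$

*Proof.* Put $r=n-mq\ge n/2$. Let $\mathcal F$ be spanned by the class indicators and the functions $k,k^2,\dots,k^r$. It is shift-invariant and has dimension $n$. The eigenvalues of the shift are the $q$-th roots of unity. Since $2\pi/q>1/t$, we have $\omega=q$.

Any approximation has an invertible Gramian, so $dt\ge n$. We may therefore assume $\epsilon\le1/2$. Choose a class $E$ with $p\le dt/(mq)\le n/960$ activations. We have $|E|\ge t/(2q)$. By (14), $\langle1_E,1_E\rangle_s\ge|E|/2$, and in particular $p\ge1$.

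Let $\kappa=2\lfloor r/4\rfloor+1$. This is an odd integer in $[n/8,n]$, so
$$\varphi(x)=\Big(\frac{\sin(\kappa\arcsin x)}{\kappa x}\Big)^2$$
is a polynomial of degree $2(\kappa-1)\le r$. On $[-1,1]$ it satisfies $0\le\varphi(x)\le\min\{1,(\kappa x)^{-2}\}$. For $|x|\le1/\kappa$ it is at least $4/\pi^2$.

Let $S$ be the set of values $\lfloor\kappa k/t\rfloor$ at the activations in $E$, so $|S|\le p$. Define
$$g(j,k)=3\sum_{a\in S}\varphi\Big(\frac kt-\frac a\kappa\Big).$$
Then $g\in\mathcal F$, and $g\ge1$ at each activation in $E$. Hence $\langle1_E,g\rangle_s\ge|E|/2$.

The sum of $\min\{1,x^{-2}\}$ over an arithmetic progression with step $\alpha\le1$ is at most $1+4/\alpha\le5/\alpha$. Applying this with steps $1$, $\kappa q/t$ and $\kappa/t$ gives $0\le g\le15$ on the horizon, and
$$\langle1_E,g\rangle\le\frac{15pt}{\kappa q}\le\frac t{8q}\le\frac{|E|}4,\qquad\|g\|^2\le\frac{225\,mpt}\kappa\le\frac{1800\,mpt}n.$$
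Now (14) yields
$$\epsilon\ge\frac{\sqrt{|E|}}{4\|g\|}\ge\frac1{240}\sqrt{\frac n{mqp}}\ge\frac1{240}\sqrt{\frac n{dt}}.\qquad∎$$

The second result matches the exponent in (12), including the factor $\ell$.

**Theorem 3.** *Let $m,n,q,t$ be positive integers, and suppose*
$$1<d\le\frac m{40},\qquad mnq\le dt\le\frac{n^2}{5000\,\ell}.$$
*There is a controllable system with $n$ states, $m$ inputs and $\omega=q$ such that every $(\epsilon,d)$-approximation has*
$$\epsilon\ge\exp\Big(-\frac{C'dt}{mq\ell}\Big).$$

*Proof.* Put
$$N=\frac{dt}{mq}\ge n,\qquad J=1+\Big\lfloor\log_5\frac m{40d}\Big\rfloor,\qquad L=\Big\lceil\frac NJ\Big\rceil.$$
Then $J\le\ell\le7J$. The hypotheses give $mq\ell\le n/5000$ and $t\le n^2$. Consequently,
$$\frac n{1+\log n}\le L\le\frac{2N}J,\qquad4mt\le4n^3\le e^{5L}.$$
Define the scales $T_i=t/(2\cdot5^i)$ for $0\le i<J$. Each is at least $20qN\ge10qL$.

*The system.* Let $p_1=\lfloor n/(2Jmq)\rfloor$ and $p_2=\lfloor n/(2J)\rfloor$. Both are positive, and
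$$p_1p_2\ge\frac{n^2}{16J^2mq}\ge\frac{5000N}{16J}>130L.$$
For every scale $T_i$ and every class $E$, take the functions
$$1_E\,e^{-ak/T_i}\quad(0\le a<p_1),\qquad e^{-a'p_1k/T_i}\quad(0\le a'<p_2).$$
Their span is shift-invariant and has dimension at most $J(mqp_1+p_2)\le n$. Add functions $\lambda^k$ with new values $\lambda\in(0,1)$ until the dimension is $n$, and call the result $\mathcal F$. All eigenvalue arguments are multiples of $2\pi/q$, and all $q$-th roots of unity occur. Thus $\omega=q$.

Fix a scale $T$ and a class $E$, and write $x_k=e^{-k/T}$. Every function $1_E\,x_k^a$ with $0\le a<p_1p_2$ is a product of two of the listed functions, each of norm at most $\sqrt{mt}$. By (14), every real polynomial $R$ of degree at most $130L$ satisfies
$$\Big|\sum_{(j,k)\in E,\ k<t}(w_{jk}-1)R(x_k)\Big|\le\epsilon\,mt\,\|R\|_1,\tag{15}$$
where $\|R\|_1$ is the sum of the absolute values of its coefficients.

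*The test polynomial.* Given a schedule, choose a class $E$ with at most $N$ activations. The $J$ windows $\{k:1/4\le e^{-k/T_i}\le3/4\}$ are disjoint and lie within the horizon. Choose a scale $T$ whose window contains at most $L$ activations of $E$.

Let $V$ be a monic polynomial of degree $L$, with all roots in $[0,1]$, that vanishes at $x_k$ for each of these activations. Put
$$R(x)=\big(4x(1-x)\big)^{64L}\,V(x)^2.$$
Then $R\ge0$, $\deg R=130L$, and $\|R\|_1\le8^{64L}4^L$. Outside the window, $R(x_k)\le(3/4)^{64L}$. By (14), the total weight on $E$ is at most $2t$. With sums restricted to $k<t$, we obtain
$$\sum_Ew_{jk}R(x_k)\le2t\,(3/4)^{64L}.\tag{16}$$

Next we bound the unweighted sum from below. Start at the first time of $E$ that is at least $0.52\,T$. Take $L$ steps of length $q\lfloor T/(5qL)\rfloor$, which lies in $[T/(10L),T/(5L)]$. This gives $L+1$ times of $E$ in $[0.52\,T,0.82\,T]$. The corresponding values of $x_k$, say $y_0,\dots,y_L$, lie in $[0.4,0.6]$. Consecutive values differ by at least $1/(25L)$.

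Lagrange's formula for the leading coefficient gives
$$1=\sum_{i=0}^L\frac{V(y_i)}{\prod_{i'\ne i}(y_i-y_{i'})}\le\frac{(50L)^L}{L!}\max_i|V(y_i)|\le e^{5L}\max_i|V(y_i)|.$$
Therefore
$$\sum_ER(x_k)\ge0.96^{64L}e^{-10L}.\tag{17}$$

Since $1.28^{64}>e^{15}$ and $4t\le e^{5L}$, the right side of (16) is at most half that of (17). Substituting into (15),
$$\epsilon\ge\frac{0.96^{64L}e^{-10L}}{2mt\,8^{64L}4^L}\ge e^{-160L}.$$
The theorem follows from $L\le14N/\ell$. ∎

**Remark 1.** The lower-bound example in [1] takes $t=n$ and lets $A$ be the cyclic shift. It has $\omega=n$, so it lies below the threshold (11).

### C. Tradeoffs

To guarantee a small error $\epsilon$, formula (1) requires $dt\approx4n/\epsilon^2$. In the setting of Theorem 1, either line 1 of the algorithm gives zero error, or (11) implies $\ell\le1+2\log n$. Hence every budget satisfying Assumption 1 and
$$dt\ge C'\,m\,\omega\,\big(n+\log(2n)\log(1/\epsilon)\big)\tag{18}$$
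is sufficient, for a suitable absolute $C'$.

The transition at the threshold is abrupt. For the systems of Theorem 2, the optimal error is of order $\sqrt{n/(dt)}$ up to $dt=mn\omega/960$. Once $dt\ge Cmn\omega$, it is at most $\exp(-\Omega(n/\log n))$.

### D. Schedules With Energy Constraints

Above the threshold $Cmn\omega$, the same accuracy is available with bounded scalings and without knowledge of $B$.

**Corollary 1.** *Under Assumption 1, suppose $Cmn\omega\le dt<n(n+1)/2$. There is a schedule with at most $dt$ activations, depending only on $t,d,m$ and the characteristic polynomial of $A$, such that*
$$s_j^2(k)\le\frac{2m}d,\qquad\sum_{k=0}^{t-1}s_j^2(k)=t\qquad(j\in[m]).$$
*It satisfies (3), with the error bound (12), for every system with $m$ inputs and this characteristic polynomial, whether controllable or not.*

*Proof.* Apply Lemma 3, with $D$ and $\gamma$ as in Algorithm 1, to the matrix $X$ of the controllable single-input companion pair. This pair has the same $\omega$. The first case in the proof of Theorem 1 applies with the same $N$ and $L$, and with the factor $m$ in Lemma 5 replaced by $1$. It gives
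$$\Big|\sum_{k<t}(w_k-1)f(k)^2\Big|\le e^{-L/2}\sum_{k<t}f(k)^2$$
for every real solution $f$ of the characteristic recurrence. By the Cayley–Hamilton theorem, every sequence $y^\top A^kb_j$ is such a solution. Summing over $j$ gives (3). The bounds on the scalings come from Lemma 3. ∎

**Remark 2.** The corollary allows any columns of $B$ to be set to zero. The schedule therefore remains accurate, relative to the surviving actuators, after any set of actuators is removed. As in [1], the budget bounds only the average number of active actuators. At each selected time, this schedule uses all of them.

## VI. Examples

**Example 1 (Acyclic networks).** If the network has no directed cycles other than self-loops, then $A$ is triangular after relabeling the nodes. Its spectrum is real, so $\omega\le2$. This class includes cascades and chains of integrators, which need not be diagonalizable. For a bounded number of inputs, the sufficient budget (18) is $\mathcal O(n+\log n\log(1/\epsilon))$, whatever the edge weights.

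**Example 2 (Power networks).** Let $A=e^{\tau A_c}$ be a sampled swing model. Suppose every eigenvalue $\lambda$ of $A_c$ satisfies $|\operatorname{Re}\lambda|\ge\zeta|\lambda|$ for some $\zeta>0$. This permits the zero mode and requires damping ratio at least $\zeta$ for the other stable modes. Table I gives $\omega\le4/\zeta+1$, so (18) holds uniformly in the sampling period $\tau$, provided the sampled pair is controllable.

**Example 3 (Undirected networks).** Let $A$ be symmetric and $t=m=n$. Let $B$ be invertible, with condition number polynomial in $n$. This includes the consensus model of [1], where $B=I$. Proposition 1 gives $\omega\le2$ and $\log\chi=\mathcal O(\log n)$. By the second alternative in (11), error $\epsilon$ is achieved with
$$d=\mathcal O\big(\log n\,\log(n/\epsilon)\big).$$
In particular, $\mathcal O(\log^2n)$ active actuators per step on average give any fixed inverse-polynomial error. In this setting, (1) is never smaller than $n^{-1/2}$. For positive semidefinite $A$, this example is a finite-horizon, integer-time counterpart of the logarithmic sampling in [10].

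## VII. Concluding Remarks

For time-invariant systems, the square-root error of general spectral sparsification can be replaced by an exponentially small error once the budget exceeds a constant multiple of $mn\omega$. The operation bound stays the same. The threshold and the exponent are optimal up to constants in the ranges of Theorems 2 and 3. We have not optimized the constants, so the results concern asymptotic behavior and make no claim about small benchmarks. It remains open how the exponential regime joins exact reproduction, for budgets between order $n^2/\ell$ and $n(n+1)/2$.

## References

[1] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," arXiv:1805.00606, 2018.

[2] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 2012.

[3] M. Siami and A. Jadbabaie, "A separation theorem for joint sensor and actuator scheduling with guaranteed performance bounds," *Automatica*, 2020.

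[4] L. Ballotta, G. Joseph, and I. R. Thete, "Pointwise-sparse actuator scheduling for linear systems with controllability guarantee," arXiv:2407.12125, 2024.

[5] K. P. V. S. Kondapi, C. Sriram, G. Joseph, and C. R. Murthy, "Sparse actuator scheduling for discrete-time linear dynamical systems," arXiv:2407.00385, 2024.

[6] L. Ballotta, G. Joseph, et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[7] O. Friedland, "Variational sparsification, functional Helly theorems, and distance to the cube," arXiv:2610.36917, 2026.

[8] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266, 2026.

[9] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855, 2026.

[10] J. Wu, "Universal weighted sampling of positive and normal operator orbits," arXiv:2610.11888, 2026.

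[11] J. A. Hernández, M. A. Caicedo, and A. Ferrer, "Dimensional hyper-reduction of nonlinear finite element models via empirical cubature," *Comput. Methods Appl. Mech. Engrg.*, 2017.

[12] S. Hayakawa, H. Oberhauser, and T. Lyons, "Positively weighted kernel quadrature via subsampling," *NeurIPS*, 2022.

[13] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, 2017.

[14] X. Chen, D. M. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," *FOCS*, 2016.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
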